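# The Price of Properness in Predictive Flow Matching under Distribution Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

In predictive flow matching, a velocity field is chosen before each batch from a drifting target is seen, and it is compared with the best field of a fixed network class for that round. The best known proper learner has dynamic regret $\widetilde O(R+A)$, where $R=1+T^{1/3}V^{2/3}$, $V$ is the Wasserstein path length of the targets, and $A$ is the cumulative approximation error. We determine how much of the approximation cost can be removed.

For **every** standard network in dimension at least two, of any depth and width, the minimax regret of proper learners is $\widetilde\Theta(\sqrt T+T^{2/3}V^{1/3})$. For standard tanh networks with a Gaussian base, the sine–cosine path and a smoothing flow-time law, it is $\widetilde\Theta(\sqrt{AR})$ throughout $R\le A\le T$.

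We then let the learner deploy $k$ units against a comparator with $n$ units. In the worst case over dictionaries of units, exactly three drift rates occur: $T^{2/3}V^{1/3}$ for $k=n$, $T^{5/9}V^{4/9}$ for $n<k<2n$, and $T^{1/3}V^{2/3}$ for $k\ge2n$. One algorithm, with three deployment rules and no budget as input, gives all the upper bounds.

## 1 Introduction

Flow matching fits a velocity field to the derivative of a path joining a base sample to a target sample (Lipman et al., 2023). Srikanth and Aggarwal (2026), cited below as SA, study it when the target moves and each field must be committed in advance. Their learner is *proper*: it deploys a member of the comparison class, which may be nonconvex. Suppose the targets travel a total $W_2$ distance $V$ in $T$ rounds and the approximation errors of the class sum to $A$. With exact fitting, their regret bound is $\widetilde O(R+A)$, where
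$$R=1+T^{1/3}V^{2/3}.\tag{1}$$
They prove that $R$ is necessary, using a class with $A=0$.

Regret already subtracts the error of the best field, so it is not evident that $A$ should appear at all. The term matters. If the class misses the ideal velocity by a fixed amount, then $A$ is of order $T$ and the bound is trivial.

Is this cost due to the analysis, to a few contrived classes, or to networks themselves? We show that it is due to networks themselves. We also find its exact size and the number of extra units needed to remove it.

**Contributions.**

1. **A lower bound for every standard network.** No proper learner beats $T^{2/3}V^{1/3}$, whatever the depth, width and base law (Theorem 1). The class is given to us, and only the targets are constructed.
2. **The exact approximation cost.** In the Gaussian design, every standard network has hard instances arbitrarily close to a realizable target. For tanh networks they force regret $\sqrt{AR}$ (Theorem 2). A proper learner attains $R+\sqrt{AR}$ (Theorem 4).
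3. **Three rates in the deployed width.** One extra unit lowers the exponent of $T$ from $2/3$ to $5/9$. In the worst case, further units give no improvement until the width is doubled. At that point the rate $R$ holds with no approximation term (Theorems 3 and 4).

## 2 Related Work

**Flow matching.** The protocol, the drift measures, the loss gate and the smoothing estimate (Lemma 5) come from SA. For a fixed target, Sahoo et al. (2026) prove fast rates that also carry a multiple of the approximation error. The lower bounds of both papers concern specially constructed instances.

**Nonconvex classes.** Lee et al. (1998) and Mendelson (2008) trace slow rates in regression to targets with several best approximations. Nonuniqueness and discontinuity of best network approximations are studied by Kainen et al. (1999) and Christof (2021). Those arguments choose the regression function freely. In flow matching, one law on $\mathbb R^d$ determines both the inputs and the regression function at all flow times, and nonconvexity alone does not imply hardness (Section 5.1).

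**Aggregation.** Audibert (2007) showed that combining two predictors restores fast rates for i.i.d. data; see also Kanade et al. (2022). Our distance-corrected scores adapt Q-aggregation (Dai et al., 2012; Wintenberger, 2017). The one-unit rule uses Maurey's sampling argument (Pisier, 1981). We know of no earlier identification of the intermediate rate or of the threshold $2n$, even without drift.

**Dynamic regret.** The exponent $2/3$ is classical for variation of the losses (Besbes et al., 2015). Wei et al. (2016) refine it to $(\Lambda\Omega T)^{1/3}$ for experts with total variance $\Lambda$ and loss variation $\Omega$. Substituting $A$ and $V$ in that expression gives a bound larger than $\sqrt{AR}$ by a factor of order $(T/A)^{1/6}$ when $V\ge T^{-1/2}$. We use the partition argument of Baby and Wang (2019), multi-rate Prod with sleeping experts (Gaillard et al., 2014), and rate-dependent scores in the spirit of van Erven and Koolen (2016).

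## 3 Problem Setting

### 3.1 Sampling and Velocity Risk

Fix a base law $\nu$ on $\mathbb R^d$, a flow-time law $\lambda$ on $[0,1]$, and a batch size $m$. For a target $\mu$, draw $(X_0,X_1,r)\sim\nu\otimes\mu\otimes\lambda$ and set
$$U=(\alpha(r)X_0+\beta(r)X_1,\ r),\qquad Z=\alpha'(r)X_0+\beta'(r)X_1 .$$
Write $\|v\|_\mu^2=\mathbb E_\mu|v(U)|^2$ and $b_\mu(U)=\mathbb E_\mu[Z\mid U]$. The loss $L_\mu(v)=\mathbb E_\mu|v(U)-Z|^2$ and the risk $Q_\mu(v)=\|v-b_\mu\|_\mu^2$ differ by a constant independent of $v$. For a comparison class $\mathcal V$, put
$$a_\mu=\min_{\mathcal V}Q_\mu,\qquad F_\mu(v)=L_\mu(v)-\min_{\mathcal V}L_\mu .$$

The targets $\mu_1,\dots,\mu_T$ are fixed in advance, and a subscript $t$ stands for $\mu_t$. In round $t$ the learner deploys $v_t$, using past data and private randomness. It then receives $m$ independent triples with target $\mu_t$. Its regret and the cumulative approximation error are
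$$\mathcal R_T=\sum_tF_t(v_t),\qquad \mathcal A_T=\sum_ta_t .$$

### 3.2 Drift Budgets and Minimax Regret

The target-law variation and the relative-risk variation are
$$V_T=\sum_{t<T}W_2(\mu_{t+1},\mu_t),\qquad \Omega_T=\frac12\sum_{t<T}\operatorname{osc}_{\mathcal V}(L_{t+1}-L_t),$$
where $\operatorname{osc}=\sup-\inf$. For a set $\mathcal W$ of fields, let
$$\mathfrak M(\mathcal W;T,V,A)=\inf_{\text{learners with }v_t\in\mathcal W}\ \ \sup_{V_T\le V,\ \mathcal A_T\le A}\mathbb E\mathcal R_T .$$
We omit $A$ when it is unconstrained. Proper learning is the case $\mathcal W=\mathcal V$.

Throughout, $0\le V\le T$, so $1\le R\le2T$. We write $\Gamma=\log(eT)$. Constants $c,C>0$ may depend on $d$, $m$, the class and the quantities in the assumptions below, but never on $T$, $V$ or $A$.

### 3.3 Assumptions

**Assumption 1 (Envelope and path).** The base and all targets satisfy $\mathbb Ee^{|X|^2/\kappa^2}\le2$ for a known $\kappa$. The schedules are $C^1$, with $\alpha(0)=\beta(1)=1$ and $\alpha(1)=\beta(0)=0$.

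**Assumption 2 (Network class).** $\mathcal V=\{v_\theta:\theta\in\Theta\}$ is a feed-forward network with input $(x,r)$, at least one hidden layer, and an affine output layer. The activations are bounded, differentiable and Lipschitz, and the first is nondecreasing. The set $\Theta\subset\mathbb R^P$ is compact.

*Remark.* This is the class considered by SA. Composing the layers gives
$$|v_\theta|\le C,\qquad |v_\theta(x,r)-v_{\theta'}(x',r)|\le C|x-x'|+C(1+|x|)|\theta-\theta'|.\tag{2}$$
A *dictionary* is a class $\mathcal U$ satisfying Assumption 2, such as the class of single neurons. Its elements are *units*. The width-$k$ class
$$\mathcal U_k=\Big\{\sum_{i\le k}c_i\varphi_i:\ |c_i|\le1,\ \varphi_i\in\mathcal U\Big\}$$
again satisfies Assumption 2.

**Assumption 3 (Standard network).**

- (a) If $v\in\mathcal V$ and $|c|\le1$, then $cv\in\mathcal V$.
- (b) If $v\in\mathcal V$ and $O$ is orthogonal, then $v^O(x,r)=Ov(O^{-1}x,r)$ belongs to $\mathcal V$.
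- (c) For some nonconstant nondecreasing $g$, the fields $g(wx_1)e_1$ with $0<w\le1$ belong to $\mathcal V$.

*Remark.* This holds for any depth and widths when $\Theta$ is defined by positive bounds on the operator norms of the weights and the Euclidean norms of the biases, and each activation is strictly increasing near zero. For (a), rescale the last layer. For (b), rotate the first and last layers. For (c), keep one chain of neurons with small positive weights and set all other parameters to zero. If $\mathcal U$ is standard, so is $\mathcal U_n$.

**Assumption 4 (Smoothing).** The base has a density whose square root lies in $H^1(\mathbb R^d)$. Also $\alpha>0$ holds $\lambda$-almost surely, and $\beta/\alpha$ and $(\alpha\beta'-\alpha'\beta)/\alpha$ belong to $L^2(\lambda)$.

*Remark.* This is the smoothing condition of SA, and only our upper bounds use it. It admits truncated uniform and logit-normal flow time on the linear and sine–cosine paths.

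The *Gaussian design* means $\nu=\gamma=N(0,I_d)$, $\alpha=\cos(\pi r/2)$, $\beta=\sin(\pi r/2)$ and $\lambda((0,1))>0$. In this design $\kappa$ is taken large enough to admit every target $\mu\le\frac32\gamma$.

## 4 Main Results

### 4.1 The Learner: PairProd-FM

The learner maintains a distribution over pairs of a field and a step size. In each round it draws two pairs $(v,s)$ and $(v',s')$ independently, sets $\bar s=(s+s')/2$, and applies one of three rules.

| Rule | Deployed field | $s_0$ | $\rho_1$ | $\rho_2$ |
|---|---|---|---|---|
| Proper | $v$ | $1/2$ | $0$ | $0$ |
| One extra unit, for $\mathcal V=\mathcal U_n$ | $v+\bar s\,\Xi$ | $1/(2n)$ | $1/2$ | $8n^2\sup_{\mathcal U}\lVert\varphi\rVert_\infty^2$ |
| Two networks | $v+\bar s(v'-v)$ | $1/2$ | $1/2$ | $0$ |

In the second rule, $v'-v$ is a sum of $2n$ weighted units, and $\Xi$ is $2n$ times one of these terms, chosen uniformly. For $\mathcal V=\mathcal U_n$, the three rules deploy fields in $\mathcal U_n$, $\mathcal U_{n+1}$ and $\mathcal U_{2n}$.

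Let $G$ indicate the event $|X_0|,|X_1|\le4\kappa\sqrt\Gamma$, and let $\ell(v)=G|v(U)-Z|^2$. Fix $B\le C\Gamma$ that bounds $\rho_2$, $\ell(v)$ and $|v-v'|^2$ for all $v,v'\in\mathcal V$.

> **Algorithm 1: PairProd-FM**
>
> 1. An expert is a triple $e=(I,u,s)$. Here $I\subseteq[1,T]$ is an interval of rounds, $u$ has its parameter in a minimal $1/T$-net of $\Theta$, and $s\in\mathcal S=\{s_02^{-i}:0\le i\le\lceil\log_2T\rceil\}$. Start from uniform weights $w_e$ and set $\eta_e=s/(52B)$.
> 2. In round $t$, let $p_e\propto\eta_ew_e$ over the experts with $t\in I$. Draw twice from $p$ and deploy according to the rule.
> 3. On the first triple of the new batch, compute
> $$D(u)=G\,\mathbb E_{v\sim p}|u(U)-v(U)|^2,\qquad x_e=\ell(u)-\rho_1sD(u)+\rho_2s^2 .$$
> 4. For each expert with $t\in I$, multiply $w_e$ by $1+\eta_e(\mathbb E_px-x_e)$.

The number of experts is polynomial in $T$ for a fixed class, and exponential in $P$.

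### 4.2 Theoretical Guarantees

**Theorem 1 (Every standard network is hard).** Let Assumptions 1–3 hold with $d\ge2$. Suppose $\beta>0$ holds $\lambda$-almost surely and $\mathbb E_\lambda\beta'\ne0$. If $\kappa$ exceeds a constant determined by the class, base, path and flow-time law, then for all $T$ and $V$,
$$\mathfrak M(\mathcal V;T,V)\ge c\sqrt{TR}\asymp\sqrt T+T^{2/3}V^{1/3}.$$
The same bound holds when the budget constrains $\Omega_T$ instead of $V_T$. The hard targets have Lipschitz densities, bounded above and below, on one fixed cube.

**Theorem 2 (Hardness at every approximation level).** Let Assumptions 2–3 hold in the Gaussian design, with $d\ge1$. Suppose each output coordinate of $\mathcal V$ has finite pseudo-dimension. Then, whenever $R\le A\le T$,
$$\mathfrak M(\mathcal V;T,V,A)\ge c\sqrt{AR}.$$
Without the pseudo-dimension condition, the lower bound $c_\vartheta(A/T)^\vartheta\sqrt{AR}$ holds for every $\vartheta>0$.

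All tanh and logistic networks have finite pseudo-dimension (Karpinski and Macintyre, 1997).

**Theorem 3 (Width below $2n$ does not suffice).** Take $n\ge2$, $d=1$ and the Gaussian design. There is a family of dictionaries with a common architecture, a common parameter set, and common bounds on the activations and their derivatives, such that the following hold for $\mathcal V=\mathcal U_n$.

- (a) For all $T$ and $V$, some member has $\mathfrak M(\mathcal U_{2n-1};T,V)\ge cT^{1/3}R^{2/3}$.
- (b) One fixed member has, for every fixed $V\ge0$ and infinitely many $T$,
$$\mathfrak M(\mathcal U_{2n-1};T,V)\ge cT^{1/3}R^{2/3}/\Gamma .$$
- (c) Every member has $\mathfrak M(\mathcal U_k;T,V)\ge cR$ for all $k$, $T$ and $V$.

**Theorem 4 (Matching upper bounds).** Under Assumptions 1, 2 and 4, if $V_T\le V$, then Algorithm 1 satisfies
$$\mathbb E\mathcal R_T\le C\Gamma^2\cdot\begin{cases}R+\sqrt{R\mathcal A_T}&\text{(proper)},\\ T^{1/3}R^{2/3}&\text{(one extra unit)},\\ R&\text{(two networks)}.\end{cases}$$
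Under Assumptions 1–2 alone, the proper rule has expected regret at most $C\Gamma^2(\sqrt T+T^{2/3}\Omega_T^{1/3})$, and the two-network rule at most $C\Gamma^2(1+\sqrt{T\Omega_T})$.

Since $\Omega_T\le CV_T$ (Appendix A.1), Theorem 1 is tight up to logarithms in its full generality, including uniform flow time. The bound $\sqrt{AR}$ of Theorem 2 is tight under Assumption 4. The two-network rule attains both variation rates of SA with their approximation term deleted.

Under Assumption 4, the worst-case rates over dictionaries are therefore as follows, with logarithms suppressed.

| Deployed width | Minimax regret | $V\ge T^{-1/2}$ | $V=0$ | Lower bound |
|---|---|---|---|---|
| $k=n$ | $T^{1/2}R^{1/2}$ | $T^{2/3}V^{1/3}$ | $T^{1/2}$ | Theorem 1 |
| $n<k<2n$ | $T^{1/3}R^{2/3}$ | $T^{5/9}V^{4/9}$ | $T^{1/3}$ | Theorem 3(a), (b) |
| $k\ge2n$ | $R$ | $T^{1/3}V^{2/3}$ | $1$ | Theorem 3(c) |

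## 5 Proof Outline of the Main Results

### 5.1 Ties and Block Constructions

Define the *profile* of a field by
$$f_v(x)=\mathbb E\big[|v(U)|^2-2\langle v(U),Z\rangle\mid X_1=x\big],\qquad\text{so that}\qquad L_\mu(v)=L_\mu(0)+\int f_v\,d\mu .\tag{3}$$
A *tie* is a target with two optimal fields whose profiles differ on its support. Perturbing a tie by $\pm\tau$ costs a proper learner an amount of order $\tau$ per round. The drift budget allows the sign to be redrawn before it can be learned when $\tau\asymp\sqrt{R/T}$ (Appendix A).

The difficulty is to prove that ties exist. Nonconvexity does not suffice. For a centered base, take $\mathcal V=\{0,q\}$, where $q$ depends only on $r$, is nonzero in $L^2(\lambda)$, and satisfies $\mathbb E_\lambda[\beta'q]=0$. The zero field is then the unique optimum for every target.

### 5.2 Ties in Every Network

Far from the origin the first layer saturates. The slope of a profile along a ray is therefore piecewise linear in the direction, with a bounded number of pieces. A rotation average has constant slope, and we use this to find a mixture of profiles that lies above no single profile. An entropy-regularized least favorable distribution, a standard device of decision theory, then yields a tie (Appendix B).

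Near the Gaussian target we count dimensions instead. Along $N$ suitable perturbations, the optimal gain over the zero field is convex and grows quadratically, so its subgradients fill an $N$-dimensional ball. For large $N$, the gradients supplied by single networks leave a hole in that ball. The hole gives two well-separated optima at every scale (Appendix C).

### 5.3 The Intermediate Rate

We construct $2n$ units that nearly cancel, leaving a residue of size $\epsilon$. Two width-$n$ fields differ by this residue, and their midpoint needs all $2n$ units. With one unit missing, the learner gains only $O(\epsilon^4)$ over the comparators, while a wrong sign costs order $\tau\epsilon$. Taking $\epsilon\asymp\tau^{1/3}$ gives regret $\tau^{4/3}$ per round (Appendix D).

For the upper bounds, a step of size $s$ toward the second draw earns a negative squared-distance term. This term absorbs the drift and leaves regret $\widetilde O(R/s)$. Taking the step with one sampled unit adds $O(Ts^2)$ (Appendix E).

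## 6 Conclusion

For proper predictive flow matching, the approximation cost $A$ can be reduced to $\sqrt{AR}$ and no further. A second network removes it. Theorems 1 and 2 apply to each standard network, whereas Theorem 3 uses a designed activation. The smallest sufficient width for a particular activation such as tanh remains open, as do the logarithmic factors.

## A Useful Results to Prove Theorems 1–3

### A.1 Profiles

By (2), $\mathcal V$ is compact under locally uniform convergence, the map $(v,x)\mapsto f_v(x)$ is continuous, and
$$|f_v(x)|\le C(1+|x|),\qquad |f_v(x)-f_v(x')|\le C(1+|x|+|x'|)|x-x'| .$$
Integrating the second bound against an optimal coupling gives $\Omega_T\le CV_T$. We also have $a_t\le C$.

Suppose $u$ and $w$ both minimize $L_\mu$ over $\mathcal V$, and $\mu=(\mu_++\mu_-)/2$. The loss is linear in the target, so every $v\in\mathcal V$ satisfies $L_+(v)+L_-(v)\ge L_+(w)+L_-(w)$. Subtracting $L_+(u)+L_-(w)$ gives
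$$F_+(v)+F_-(v)\ge L_+(w)-L_+(u)=\int(f_w-f_u)\,d(\mu_+-\mu).\tag{4}$$

### A.2 Hard Pairs

Call $(\mu_+,\mu_-)$ a *$(\tau,\Delta)$-pair for $\mathcal W$* if $W_2(\mu_+,\mu_-)\le\tau$, $\mathrm{KL}(\mu_+\|\mu_-)\le\tau^2$, and
$$F_+(v)+F_-(v)\ge\Delta,\qquad F_\pm(v)\ge-\Delta\qquad(v\in\mathcal W).$$
The last condition is needed because a field outside $\mathcal V$ can have negative excess risk.

**Lemma 1 (Block reduction).** If such a pair exists with $0<\tau^2\le R/(16mT)$, then every $\mathcal W$-valued learner has $\mathbb E\mathcal R_T\ge T\Delta/8$ on some sequence in $\{\mu_+,\mu_-\}^T$ with $V_T\le V$.

*Proof.* Cut the horizon into blocks of length $H=\lceil1/(8m\tau^2)\rceil$, the last possibly shorter. Give the blocks independent uniform signs.

If $\tau^2\le1/(8mT)$, there is one block and $V_T=0$. Otherwise (1) forces $\tau^2\le(V/T)^{2/3}/(8m)$. Then $V_T\le\tau T/H\le8mT\tau^3\le V$.

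Before any round, the learner has seen at most $m(H-1)\le1/(8\tau^2)$ target draws from the current block. The rest of its information is independent of the current sign and of those draws. By Pinsker's inequality, the two conditional laws of its information have common mass at least $3/4$.

The functions $F_\pm+\Delta$ are nonnegative and sum to at least $3\Delta$. Hence
$$\mathbb EF_t(v_t)\ge\tfrac12\cdot\tfrac34\cdot3\Delta-\Delta=\Delta/8 .$$
Sum over $t$ and choose a sign sequence whose regret is at least the average. ∎

**Lemma 2 (Small perturbations).** Let $\mu_\pm$ have finite second moments and densities $p_\pm$. Suppose $p_+-p_-=\operatorname{div}\chi$ with $\chi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and $p_\pm\ge c_0>0$ on the support of $\chi$. Then
$$W_2^2(\mu_+,\mu_-)\le c_0^{-1}\!\int|\chi|^2,\qquad \mathrm{KL}(\mu_+\|\mu_-)\le c_0^{-1}\!\int(\operatorname{div}\chi)^2 .$$

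*Proof.* The curve $p_s=p_-+s\operatorname{div}\chi$ solves the continuity equation with velocity $-\chi/p_s$. The squared distance between its endpoints is at most its action $\int_0^1\!\int|\chi|^2/p_s$ (Ambrosio et al., 2008, Theorem 8.3.1). For the second bound, relative entropy is at most the chi-squared divergence. ∎

### A.3 The Gaussian Design

Under the target $\gamma$, the label $Z$ is centered and independent of $U$. Let $\mathcal H$ be the space of functions $h$ with $h\,d\gamma=\operatorname{div}\chi\,dx$ for some $\chi\in C_c^\infty$. These functions are bounded and have $\gamma$-mean zero. Put
$$[h,v]=\mathbb E_\gamma\big[h(X_1)\langle v(U),Z\rangle\big].$$

Given $h_1,\dots,h_N\in\mathcal H$, let $\mu_\xi=(1+\sum_i\xi_ih_i)\gamma$. We always keep $\xi$ so small that this density ratio lies in $[\frac12,\frac32]$. Expanding the square gives
$$L_\xi(v)-L_\xi(0)=\|v\|_\xi^2-2\sum_i\xi_i[h_i,v].\tag{5}$$
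By Lemma 2, with a constant depending on the $h_i$,
$$W_2(\mu_\xi,\mu_{\xi'})+\mathrm{KL}(\mu_\xi\|\mu_{\xi'})^{1/2}\le C|\xi-\xi'| .\tag{6}$$

**Lemma 3 (Dual perturbations).** Let $v_1,\dots,v_N$ be linearly independent fields of the form $q(x_1)e_1$, with $q$ bounded and continuous. Then there are $h_1,\dots,h_N\in\mathcal H$ with $[h_i,v_j]=\mathbf 1\{i=j\}$.

*Proof.* By linear algebra, it suffices to show that a field $v=q(x_1)e_1$ annihilated by all of $\mathcal H$ is zero. For such a field, $x\mapsto\mathbb E[\langle v(U),Z\rangle\mid X_1=x]$ has zero distributional gradient and zero $\gamma$-mean. It therefore vanishes.

Let $Y$ and $Y'$ be the first coordinates of $\alpha X_0+\beta X_1$ and of $2Z/\pi$. Given $r$, they are independent standard normals, and the first coordinate of $X_1$ is $\beta Y+\alpha Y'$. Testing against $e^{sx_1-s^2/2}$ gives, for all real $s$,
$$0=\mathbb E\big[q(Y)Y'e^{s\beta Y+s\alpha Y'-s^2/2}\big]=\sum_{k\ge0}\frac{s^{k+1}}{k!}\,\mathbb E_\lambda[\alpha\beta^k]\ \mathbb E[q(Y)\mathrm{He}_k(Y)] .$$
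Every $\mathbb E_\lambda[\alpha\beta^k]$ is positive. So all Hermite coefficients of $q$ vanish, and $q=0$. ∎

## B Proof of Theorem 1

**Step 1: Slopes at infinity.** Let $\sigma$ be the uniform law on the unit sphere, and let $n_1$ be the width of the first hidden layer. Fix $v\in\mathcal V$ and a direction $\omega$ that is not orthogonal to any nonzero spatial weight vector of that layer. Almost every direction qualifies.

Set $X_1=s\omega$ and let $s\to\infty$. Since $\beta>0$, each first-layer neuron with a nonzero spatial weight tends to one of the two limits of its bounded monotone activation. The other first-layer neurons depend only on $r$. Thus $v(U)$ tends to a vector determined by $r$ and by at most $n_1$ signs. Dominated convergence in (3) gives
$$\Lambda_v(\omega):=\lim_{s\to\infty}\frac{-f_v(s\omega)}{2s}=\langle y_v(\omega),\omega\rangle ,$$
where $y_v(\omega)=\mathbb E[\beta'\lim v(U)]$ is uniformly bounded and takes at most $2^{n_1}$ values.

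Let $M=\sup_{v\in\mathcal V}\int\Lambda_v\,d\sigma$, which is finite. For $v=g(x_1)e_1$, the integral equals
$$\mathbb E_\lambda[\beta']\,\big(g(\infty)-g(-\infty)\big)\int(\omega_1)_+\,d\sigma\ne0 .$$
Since $-v\in\mathcal V$ as well, $M>0$.

**Step 2: A mixture that lies above no profile.** As $d\ge2$, the coordinate $\omega_1$ has no atoms. Choose $\epsilon\in(0,\frac12)$ such that $\sigma(\omega_1\in J)<2^{-n_1-1}$ for every interval $J$ of length $4\epsilon$.

Choose $u_0\in\mathcal V$ with $M':=\int\Lambda_{u_0}\,d\sigma\ge(1-\epsilon)M$. Define $\psi=\int f_{u_0^O}\,dO$, using Haar measure on the orthogonal group. For each $\omega$ and almost every $O$, we have $\Lambda_{u_0^O}(\omega)=\Lambda_{u_0}(O^{-1}\omega)$. This needs no symmetry of the base, because the limit in Step 1 does not depend on $X_0$. Hence $-\psi(s\omega)/(2s)\to M'$ in every direction.

Suppose some $v\in\mathcal V$ had $f_v\le\psi$ on all of $\mathbb R^d$. Then $\Lambda_v\ge M'$ almost everywhere, while $\int(\Lambda_v-M')\,d\sigma\le\epsilon M$. By Markov's inequality, $\Lambda_v\in[M',M'+2\epsilon M]$ on a set of measure at least $\frac12$.

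Some value $y$ of $y_v$ then satisfies $\langle y,\omega\rangle\in[M',M'+2\epsilon M]$ on a set of measure at least $2^{-n_1-1}$. Necessarily $|y|\ge M'\ge M/2$. On that set, $\langle y/|y|,\omega\rangle$ lies in an interval of length $4\epsilon$, which contradicts the choice of $\epsilon$. So every profile exceeds $\psi$ somewhere.

**Step 3: A tie.** By continuity and compactness, there are $c_0>0$ and finitely many open balls such that every $f_v$ exceeds $\psi+c_0$ throughout one of the balls. Let $K$ be a closed cube containing them, and put
$$\Psi(f)=\int_Ke^{k(f-\psi)}\,dx .$$
Fix $k$ so large that $\Psi(f_v)>|K|=\Psi(\psi)$ for every $v\in\mathcal V$.

For a probability measure $\pi$ on $\mathcal V$, write $f_\pi=\int f_v\,d\pi(v)$. By weak compactness, some $\pi$ minimizes $\Psi(f_\pi)$. Since $\psi$ is itself a mixture, $\Psi(f_\pi)\le|K|$. Thus $f_\pi$ agrees on $K$ with no single profile.

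Let $\mu$ have density proportional to $e^{k(f_\pi-\psi)}\mathbf 1_K$. Differentiating $\Psi$ along $(1-s)\pi+s\delta_v$ at $s=0$ gives
$$\int f_v\,d\mu\ge\int f_\pi\,d\mu\qquad(v\in\mathcal V).$$
The right side is the $\pi$-average of the left side. Hence $\pi$-almost every field minimizes $L_\mu$. These fields cannot all have the same profile on $K$, so there are two minimizers $u,w$ with $f_u\not\equiv f_w$ on $K$.

**Step 4: The hard pair.** The continuous function $f_w-f_u$ has $\mu$-mean zero, so it is not constant on $K$. There is therefore a smooth vector field $\chi$, compactly supported in the interior of $K$, with $\int(f_w-f_u)\operatorname{div}\chi=1$.

For all small $\delta>0$, Lemma 2 and (4) show that $\mu_\pm=\mu\pm\delta\operatorname{div}\chi\,dx$ form a $(C\delta,\delta)$-pair for $\mathcal V$. These targets are supported on $K$, so one $\kappa$ admits them all. Lemma 1 with $\delta=c\sqrt{R/T}$ gives regret at least $c\sqrt{TR}/8$.

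The statement for $\Omega_T$ follows from $\Omega_T\le CV_T$ by dividing the budget by a constant. ∎

## C Proof of Theorem 2

**Step 1: Quadratic growth in many directions.** As $w\downarrow0$, the functions $g(w\,\cdot)$ converge to $g(0)$ pointwise but not uniformly. These two modes of convergence agree on a finite-dimensional space of bounded functions. So the functions $g(w\,\cdot)$ span an infinite-dimensional space.

Fix an integer $N$, to be chosen in Step 2. Constants may depend on $N$. Take linearly independent $v_1,\dots,v_N\in\mathcal V$ of the form in Assumption 3(c), and let $h=(h_1,\dots,h_N)$ be given by Lemma 3. Define
$$S(v)=\mathbb E_\gamma\big[h(X_1)\big(2\langle v(U),Z\rangle-|v(U)|^2\big)\big],\qquad \Phi(\xi)=\max_{v\in\mathcal V}\big\{\langle\xi,S(v)\rangle-\|v\|_\gamma^2\big\}.$$
The expression in braces equals $L_\xi(0)-L_\xi(v)$. The function $\Phi$ is convex and nonnegative, and $\Phi(0)=0$. For small $\xi$ we have three estimates.

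(i) *$\Phi(\xi)\ge c_1|\xi|^2$.* Choose $i$ with $\xi_i^2\ge|\xi|^2/N$, and insert $v=c\,\xi_iv_i$ in (5) with $c$ small.

(ii) *Every maximizer satisfies $\|v\|_\gamma\le C_1|\xi|$.* This follows from $\Phi\ge0$ and $|S(v)|\le C_1\|v\|_\gamma$.

(iii) *$a_\xi\le C|\xi|^2$.* Since $0\in\mathcal V$, we have $a_\xi\le\|b_\xi\|_\xi^2$. Moreover,
$$\|b_\xi\|_\xi^2=\mathbb E_\xi\langle b_\xi(U),Z\rangle=\sum_i\xi_i[h_i,b_\xi]\le C|\xi|\,\|b_\xi\|_\xi .$$

**Step 2: A hole at every scale.** Put
$$\Sigma_\epsilon=\{S(v)/\epsilon:\ v\in\mathcal V,\ \|v\|_\gamma\le C_1\epsilon\}.$$
For all small $\epsilon>0$, we seek $y\in\mathbb R^N$ and $\delta>0$ with
$$|y|\le c_1/2,\qquad \operatorname{dist}(y,\Sigma_\epsilon)\ge\delta .\tag{7}$$

Suppose first that each output coordinate has pseudo-dimension at most $p$, and take $N=2dp+1$. Let $\Pi(u)=(2[h_i,u])_{i\le N}$. Independence of $U$ and $Z$ gives $|\Pi(u)|\le C\,\mathbb E_\gamma|u(U)|$. For the fields defining $\Sigma_\epsilon$,
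$$|S(v)/\epsilon-\Pi(v/\epsilon)|\le C\epsilon .$$

Clip each coordinate of $v/\epsilon$ to $[-M,M]$. This changes the field by at most $C_1^2/M$ in $L^1$. Scaling and clipping do not increase pseudo-dimension.

By Haussler (1995), a $[-M,M]$-valued class of pseudo-dimension $p$ has an $L^1$ cover of radius $\delta'\le M$ with at most $e(p+1)(4eM/\delta')^p$ elements, under any probability measure. Apply this to each coordinate with $M=C/\delta$ and $\delta'=c\delta$. The points $\Pi(v/\epsilon)$ are then covered by $C\delta^{-2dp}$ balls of radius $\delta$, uniformly in $\epsilon$.

The concentric balls of radius $3\delta$ have total volume at most $C\delta^{N-2dp}=C\delta$. For a small constant $\delta$, they do not cover the ball of radius $c_1/2$ about the origin. An uncovered point satisfies (7) once $C\epsilon\le\delta$. Here $\delta$ does not depend on $\epsilon$.

In the general case, $\theta\mapsto S(v_\theta)$ is Lipschitz by (2). So $\Sigma_\epsilon$ is covered by $C(\delta\epsilon)^{-P}$ balls of radius $\delta$. For any $N>P$, the same volume comparison gives (7) with $\delta=c\,\epsilon^{P/(N-P)}$.

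**Step 3: Two separated optima.** The function $\Phi(\xi)-\epsilon\langle y,\xi\rangle$ vanishes at the origin. By (i), it is positive on the sphere $|\xi|=\epsilon$. It therefore has a minimizer $\xi^*$ with $|\xi^*|<\epsilon$, and $\epsilon y\in\partial\Phi(\xi^*)$.

Since $\Phi$ is the maximum of a compact family of affine functions,
$$\partial\Phi(\xi^*)=\operatorname{conv}\{S(v):v\text{ minimizes }L_{\xi^*}\text{ over }\mathcal V\}.$$
Take any minimizer $w$. By (ii) and (7), $|\epsilon y-S(w)|\ge\delta\epsilon$. By convexity of the norm, another minimizer $u$ satisfies $|S(u)-S(w)|\ge\delta\epsilon$.

**Step 4: The hard pair.** Let $e$ be the unit vector along $S(u)-S(w)$, and set $\xi_\pm=\xi^*\pm se$ with $0<s\le\epsilon$. Then
$$L_+(w)-L_+(u)=s|S(u)-S(w)|\ge s\delta\epsilon .$$
By (4) and (6), these targets form a $(Cs,s\delta\epsilon)$-pair for $\mathcal V$. By (iii), both have approximation error at most $C\epsilon^2$.

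Choose $\epsilon=c\sqrt{A/T}$ and $s=c\sqrt{R/T}$ with one small constant $c$. Then $s\le\epsilon$, and every sequence of the two targets has $\mathcal A_T\le A$. Lemma 1 gives regret at least $c^2\delta\sqrt{AR}/8$. This proves the first claim. For the second, take $N$ with $P/(N-P)\le2\vartheta$. ∎

## D Proof of Theorem 3

**Step 1: Diagonal coordinates.** Take disjoint open intervals $J_1,J_2,\dots$ in $(0,1)$. We construct $q_l\in C_c^\infty(J_l)$ and $h_l\in\mathcal H$ with
$$\|q_l\|_\gamma=1,\qquad [h_l,q_{l'}]=\mathbf 1\{l=l'\}.$$
At stage $l$, choose a normalized $q_l$ annihilated by $h_1,\dots,h_{l-1}$. This imposes finitely many linear conditions on an infinite-dimensional space. Then obtain $h_l$ from Lemma 3 applied to $q_1,\dots,q_l$.

The supports of the $q_l$ are disjoint. For a finite sum $v=\sum_lz_lq_l$, equation (5) therefore shows that $L_\xi(v)$ equals a constant plus
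$$E(v)=\sum_lN_l(z_l-\zeta_l)^2,\qquad N_l=\|q_l\|_\xi^2\in[\tfrac12,\tfrac32],\qquad \zeta_l=\xi_l/N_l .\tag{8}$$

Divide the indices into consecutive groups of size $2n$. For $\xi$ supported on group $j$, the map $\xi\mapsto\zeta$ is smooth and has derivative equal to the identity at zero. By the inverse function theorem and (6), there are $s_j,C_j>0$ with two properties:

- Every $\zeta$ supported on group $j$ with $\max_l|\zeta_l|\le s_j$ arises from a target.
- The targets for two such vectors have $W_2$ and $\sqrt{\mathrm{KL}}$ at most $C_j|\zeta-\zeta'|$.

Decreasing $s_j$ preserves both properties.

**Step 2: The dictionary.** Relabel the functions in group $j$ as $q_{j,0},\dots,q_{j,2n-1}$. Given $\epsilon_j\in(0,\frac13]$, this group contributes $2n-1$ *plain* units and one *mixed* unit:
$$s_jq_{j,i}\quad(1\le i<2n),\qquad\qquad s_j\Big(\epsilon_jq_{j,0}+\sum_{i=1}^{2n-1}q_{j,i}\Big).$$
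The dictionary $\mathcal U$ consists of zero and all these units. The family in the theorem is indexed by the sequence $(\epsilon_j)$.

To verify Assumption 2, list the nonzero units as $\varphi_1,\varphi_2,\dots$. Define an activation $\phi$ on the disjoint intervals $(4^{-l},3\cdot4^{-l})$ by
$$\phi\big(4^{-l}(2+\tanh x)\big)=\varphi_l(x),$$
and set $\phi=0$ elsewhere. Each piece is smooth and compactly supported in its interval.

Decrease each $s_j$, independently of $\epsilon_j$, until $|\phi'|\le4^{-l}$ on the $l$th interval. Then $|\phi|\le2\cdot16^{-l}$ there. So $\phi$ is $C^1$ on $\mathbb R$, with $|\phi|,|\phi'|\le1$. We obtain
$$\mathcal U=\big\{x\mapsto\phi(w\tanh x+2w):\ w\in\{0\}\cup\{4^{-l}:l\ge1\}\big\}.$$
Thus $\mathcal U_k$ is a network with hidden widths $1$ and $k$ and a compact parameter set.

**Step 3: The pair in one group.** Fix $j$ and drop it from the notation. Put $\varrho=s\epsilon/2$ and $\delta=8\epsilon^2\varrho$, so that $\delta\le\varrho$. Let $\mu_\pm$ be the targets with
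$$\zeta_0^\pm=\varrho\pm\delta,\qquad \zeta_i=s\ \ (1\le i\le n),\qquad \zeta_i=0\ \ (n<i<2n).$$

The field $u_-=s\sum_{i=1}^nq_i$ uses $n$ plain units. The field $u_+=u_-+s\epsilon q_0$ is the mixed unit minus the other $n-1$ plain units. Both lie in $\mathcal U_n$, so
$$\min_{\mathcal U_n}E_\pm\le N_0^\pm(\varrho-\delta)^2 .\tag{9}$$

A field $v\in\mathcal U_{2n-1}$ omits at least one unit of this group. If it omits the mixed unit, then $z_0=0$. If it omits plain unit $i$, then $z_0=\epsilon z_i$. In either case there are $o\in\{0,2\varrho\}$ and $i\ge1$ with
$$|z_0-o|\le\epsilon|z_i-\zeta_i| .$$
The triangle inequality, Cauchy–Schwarz and (8) give
$$(o-\zeta_0^\pm)^2\le\Big(\frac1{N_0^\pm}+\frac{\epsilon^2}{N_i^\pm}\Big)E_\pm(v)\le\frac{1+3\epsilon^2}{N_0^\pm}\,E_\pm(v).$$
Together with (9), this yields
$$F_\pm(v)\ge N_0^\pm\big[(1-3\epsilon^2)(o-\zeta_0^\pm)^2-(\varrho-\delta)^2\big].$$

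For one sign, $|o-\zeta_0^\pm|=\varrho-\delta$, and the right side is at least $-\frac92\epsilon^2\varrho^2$. For the other sign the distance is $\varrho+\delta$, and the right side is at least
$$\tfrac12(4\varrho\delta-12\epsilon^2\varrho^2)=10\epsilon^2\varrho^2 .$$
Hence $\mu_\pm$ form a $(\tau_j,\Delta_j)$-pair for $\mathcal U_{2n-1}$, where
$$\tau_j=8C_js_j\epsilon_j^3,\qquad \Delta_j=\tfrac54s_j^2\epsilon_j^4=c_j\tau_j^{4/3}.$$
The constant $c_j>0$ does not depend on the sequence $(\epsilon_j)$.

**Step 4: The three claims.** For (a), take $\epsilon_1=c(R/T)^{1/6}$ and apply Lemma 1 to the first group.

For (b), fix each $\epsilon_j$ so small that $\tau_j\le\min\{2^{-j},e^{-1/c_j}\}$. Then $\Delta_j\ge\tau_j^{4/3}/\log(1/\tau_j)$. For fixed $V$, the ratio $R/T$ decreases to zero, and consecutive values differ by a factor of at most two. So each large $j$ has a horizon with
$$\frac R{32mT}\le\tau_j^2\le\frac R{16mT}.$$
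These horizons tend to infinity, and $\log(1/\tau_j)\le C\Gamma$ at each of them. Lemma 1 gives the claim.

For (c), use the first group with $\zeta_1^\pm=\pm\delta$ and all other coordinates zero, where $\delta=c\sqrt{R/T}\le s_1$. Since $\pm\delta q_{1,1}\in\mathcal U_n$, we have $F_\pm=E_\pm\ge0$ on every $\mathcal U_k$. By (8), $F_++F_-\ge\delta^2$. Lemma 1 completes the proof. ∎

## E Proof of Theorem 4

### E.1 Supporting Lemmas

Let $\tilde v_t$ be the first field drawn in round $t$, and put $\bar D_t(u)=\mathbb E\|\tilde v_t-u\|_t^2$.

**Lemma 4 (Interval inequality).** Under Assumptions 1–2, for every interval $I$, every $u\in\mathcal V$ and every $s\in\mathcal S$,
$$\sum_{t\in I}\mathbb E[L_t(v_t)-L_t(u)]+\big(\rho_1-\tfrac14\big)s\sum_{t\in I}\bar D_t(u)\le\frac{C\Gamma^2}s+2\rho_2s^2|I| .\tag{10}$$

*Proof.* Fix a round, the past, and the observed triple. Let $\hat\ell$ be the average of $\ell(v_t)$ over the learner's draws in this round, and let $\mathsf m$ be the second moment of the step size under $p$. We first show that
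$$\hat\ell\le\mathbb E_px-\tfrac12\rho_2\mathsf m .\tag{11}$$
For the proper rule this is an equality. For the two-network rule, use
$$\ell\big(v+\bar s(v'-v)\big)=\ell(v)+\bar s\big(\ell(v')-\ell(v)\big)-\bar s(1-\bar s)\,G|v(U)-v'(U)|^2 .$$
The middle term has mean zero, because $\bar s$ is symmetric in the two draws. The mean of $\bar s\,G|v(U)-v'(U)|^2$ is $\sum_ep_es_eD(u_e)$, and $1-\bar s\ge\frac12$. This gives (11).

For the one-unit rule, $\Xi$ has conditional mean $v'-v$, and $|\Xi|^2\le\rho_2/2$. Replacing $v'-v$ by $\Xi$ therefore adds at most $\frac12\rho_2\mathbb E\bar s^2\le\frac12\rho_2\mathsf m$ to the mean loss. So (11) holds again.

Now fix an expert $e=(I,u,s)$. Put $d_e=\mathbb E_px-x_e$ and $D=D(u)$. We bound the three parts of $d_e$.

- The loss part has absolute value at most $\min\{B,2\sqrt{BD}\}$.
- The mean squared distance between two independent draws is twice their variance, so $\sum_{e'}p_{e'}D(u_{e'})\le2D$. All steps are at most $\frac12$, so the distance part has absolute value at most $D/2\le\frac12\sqrt{BD}$.
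- The remaining part is $\rho_2(\mathsf m-s^2)$, where $\rho_2\le B$ and $\mathsf m,s^2\le\frac14$.

It follows that
$$|d_e|\le2B,\qquad d_e^2\le13BD+B\rho_2(\mathsf m+s^2).$$
Combining this with (11) and $\eta_e=s/(52B)$ gives
$$d_e-\eta_ed_e^2\ge\hat\ell-\ell(u)+\big(\rho_1-\tfrac14\big)sD-2\rho_2s^2 .\tag{12}$$

The weights stay positive because $|\eta_ed_e|\le\frac12$. Their sum stays equal to one because $\sum_e\eta_ew_ed_e=0$ over the active experts. There are at most $e^{C\Gamma}$ experts. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$ now yields
$$\sum_{t\in I}(d_e-\eta_ed_e^2)\le C\Gamma/\eta_e\le C\Gamma^2/s .$$

Insert (12) and take expectations. The current triple is independent of the past and of the learner's draws. The gate fails with probability at most $4(eT)^{-16}$, so by Cauchy–Schwarz its removal changes each expectation by at most $C/T$. By (2), passing from a net point to an arbitrary $u\in\mathcal V$ also costs at most $C/T$ per round. Both errors are absorbed by $C\Gamma^2/s$. ∎

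The next statement is Lemma 1 of SA, with their gate radius set to $4\kappa\sqrt\Gamma$.

**Lemma 5 (Srikanth and Aggarwal).** Under Assumptions 1, 2 and 4, for all $u,w\in\mathcal V$ and $W=W_2(\mu_t,\mu_{t'})$,
$$\big|(L_t-L_{t'})(u)-(L_t-L_{t'})(w)\big|\le C\sqrt\Gamma\,W\big(\|u-w\|_t+\|u-w\|_{t'}\big)+CW^2+C/T .$$

### E.2 Completing the Proof

Write $S_I=\sum_{t\in I}\mathbb EF_t(v_t)$, $J_I(u)=\sum_{t\in I}F_t(u)$ and $\mathcal A_I=\sum_{t\in I}a_t$. The first sum in (10) is $S_I-J_I(u)$.

For the proper rule, $\bar D_t(u)\le2\mathbb EQ_t(v_t)+2Q_t(u)$. Since $s\le\frac12$, rearranging (10) gives
$$S_I\le2J_I(u)+2s\mathcal A_I+C\Gamma^2/s .\tag{13}$$

**Step 1: Partition.** Going from left to right, split the horizon into maximal intervals $I$ whose internal $W_2$ variation $W_I$ satisfies $|I|W_I^2\le1$. Suppose there are $K$ pieces.

Each piece except the last, together with the edge that follows it, has variation greater than $(2|I|)^{-1/2}$. These sets of edges are disjoint. Jensen's inequality gives $V\ge(K-1)^{3/2}(2T)^{-1/2}$, so $K\le2R$.

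**Step 2: Averaging the comparator.** Fix a piece $I$, and let $\|\cdot\|$ be the field norm of its first round. An optimal coupling and (2) give
$$\big|\,\|u-w\|_t-\|u-w\|\,\big|\le CW_I\qquad(u,w\in\mathcal V,\ t\in I).\tag{14}$$
Let $u_t$ minimize $L_t$ over $\mathcal V$, and define
$$\bar J=\frac1{|I|}\sum_{t'\in I}J_I(u_{t'}),\qquad \Sigma=\frac1{|I|}\sum_{t,t'\in I}\|u_t-u_{t'}\|^2 .$$
The sum $F_t(u_{t'})+F_{t'}(u_t)$ is exactly the quantity bounded in Lemma 5 for $u=u_{t'}$ and $w=u_t$. Sum over $t$ and $t'$, then apply (14), Cauchy–Schwarz and $|I|W_I^2\le1$. The result is
$$\bar J\le C\sqrt\Gamma\,(1+\sqrt\Sigma).\tag{15}$$

**Step 3: The proper rule.** By (14), $\|u_t-u_{t'}\|^2\le4Q_t(u_t)+4Q_t(u_{t'})+CW_I^2$. Hence $\Sigma\le8\mathcal A_I+4\bar J+C$. With (15), this gives
$$\bar J\le C\Gamma+C\sqrt{\Gamma\mathcal A_I}\le C\Gamma/s+s\mathcal A_I .$$
Average (13) over $u=u_{t'}$ and sum over the pieces:
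$$\mathbb E\mathcal R_T\le C\Gamma^2R/s+4s\mathcal A_T .$$
Since $\mathcal A_T\le CT$, the grid contains a step $s\asymp\min\{1,\sqrt{R/\mathcal A_T}\}$. This proves the first bound.

**Step 4: The other two rules.** Here $\rho_1-\frac14=\frac14$. For any field $v$, the variance identity gives
$$\frac1{|I|}\sum_{t'\in I}\|v-u_{t'}\|^2\ge\frac\Sigma{2|I|}.$$
By (14), it follows that $|I|^{-1}\sum_{t,t'\in I}\bar D_t(u_{t'})\ge\Sigma/4-C$. Average (10) over $u=u_{t'}$ and use (15):
$$S_I\le\frac{C\Gamma^2}s+2\rho_2s^2|I|+C\sqrt{\Gamma\Sigma}-\frac{s\Sigma}{16}\le\frac{C'\Gamma^2}s+2\rho_2s^2|I| .$$
Summing over the pieces gives
$$\mathbb E\mathcal R_T\le C\Gamma^2R/s+2\rho_2s^2T .$$
For two networks, $\rho_2=0$ and we take $s=\frac12$. For one extra unit, take $s\asymp(R/T)^{1/3}$.

**Step 5: Bounds without smoothing.** Use consecutive blocks of length $H$, the last possibly shorter. In each block, let $u$ be optimal for its first round. The definition of $\Omega_T$ gives $\sum_IJ_I(u)\le2(H-1)\Omega_T$.

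For the proper rule, (13) with $s\asymp H^{-1/2}$ bounds the regret by
$$C\Gamma^2T/\sqrt H+4(H-1)\Omega_T .$$
Take $H=\min\{T,\lceil(T/\Omega_T)^{2/3}\rceil\}$.

For two networks, drop the nonnegative distance term in (10) and set $s=\frac12$. The regret is at most
$$C\Gamma^2T/H+2(H-1)\Omega_T .$$
Take $H=\min\{T,\lceil(T/\Omega_T)^{1/2}\rceil\}$. In both cases $H=T$ when $\Omega_T=0$. These choices give the last two bounds of the theorem. ∎
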